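# Limits of Separation in Decentralized POMDPs with Delayed Sharing: Uncomputable Control Laws and Undecidable Existence of Separated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Witsenhausen asserted in 1971 that, under $T$-step delayed sharing, the shared data can be replaced by the posterior distribution of the delayed state. Charalambous, Guvercin and Djouadi recently enlarged these separated strategies by a private posterior distribution. They derived dynamic programming (DP) equations under the hypothesis that the enlarged class contains a decentralized team equilibrium.

We prove three lower bounds for this compression. They concern two agents, deterministic strategies, finite time-invariant networks, and every fixed delay $T\ge2$.

1) There is one network in which a finite automaton is team optimal, and so is some separated strategy. Yet every separated law that is an exact equilibrium over the infinite horizon is uncomputable. Its first $n$ stages need $\Omega(2^n)$ bits to describe, and this order is attained.
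2) It is undecidable whether a network has a separated equilibrium at every horizon.
3) For a horizon given in unary, the existence question is NEXP-complete, and it stays hard when a small constant error is allowed.

In all the networks constructed, every equilibrium is team optimal and an optimal strategy is known explicitly. The difficulty is therefore caused by the compression alone.

## I. INTRODUCTION

In his 1971 paper [1], Witsenhausen considered control stations that exchange their observations and actions with a delay of $T$ steps. His Assertion 8 states that station $k$ may act on two objects without loss: its private data $\Lambda^k_t$, and the posterior distribution $\Theta_t$ of the delayed state given the shared data. Varaiya and Walrand [2] proved the assertion for $T=1$ and refuted it for $T=2$.

Charalambous, Guvercin and Djouadi [4] proposed to repair the assertion by adding a private posterior $\Xi^k_t$. They call strategies based on $(\Xi^k_t,\Theta_t,\Lambda^k_t)$ *separated*. Their solution concept is decentralized sequential team equilibrium, that is, person-by-person (PbP) optimality. Their DP equations for this class [4, Theorem III.20] assume that a separated equilibrium exists. The later papers [5], [6] prove existence when the shared data can be recovered from $\Theta_t$, in which case the compression discards nothing.

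This paper examines how far these results can be extended when the compression does discard data.

### A. The Limits of Separation

*1) Main Problem (Section II).* We ask two questions. Can the injectivity condition of [5], [6] be replaced by a checkable necessary and sufficient condition? When a separated equilibrium exists, can it be chosen about as simple as the simplest optimal strategy?

*2) Contributions.* Both answers are negative for two agents, deterministic strategies, and each fixed $T\ge2$.

**Description length (Theorem III.8).** We construct one finite network in which a finite automaton is team optimal and Assertion 8 holds at every horizon. Nevertheless, every separated law that is an exact equilibrium over the infinite horizon needs $\Omega(2^n)$ bits for its first $n$ stages. Some such law needs only $O(2^n)$ bits, and none is computable.

**Undecidability (Theorem III.9).** The finite networks that have a separated equilibrium at every horizon form a $\Pi^0_1$-complete set. Hence every sufficient condition with finite, checkable certificates misses some of them.

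**A given horizon (Theorem III.11).** With the horizon in unary, existence of a separated equilibrium is NEXP-complete. Hardness holds with a gap that does not depend on the network or the horizon, for total costs in $[0,1]$. In contrast, the unrestricted team optimum is computable in polynomial space.

In each construction, the good strategies have Witsenhausen's original form. The lower bounds hold even for strategies that use $(\Xi^k_t,\Theta_t,\Lambda^k_t)$ together with any fixed number of recently shared stages. For $T=1$ this larger class always contains an optimal strategy, so the restriction $T\ge2$ is sharp.

### B. Literature Review

*1) Structural results.* Nayyar, Mahajan and Teneketzis [3] obtained information states that are valid for every $T$ but depend on past strategies. The closest works to ours are the counterexample in [2] and the sufficient conditions in [4]–[6]. Tang et al. [7] showed that compression-based equilibria can fail to exist in games among teams with different payoffs. To our knowledge, none of these works bounds the complexity of separated laws, or of deciding whether they exist.

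*2) Complexity of control.* Centralized POMDPs are PSPACE-complete over a finite horizon [8] and undecidable over an infinite one [9]. Decentralized POMDPs without sharing are NEXP-complete, by a reduction from tiling [10]. These results concern the optimal payoff. In our networks that payoff is always zero, and a strategy attaining it is given.

*3) Tools.* Our main device is an *audit* that forces a label to be a function of a posterior distribution. Its chain of overlapping information sets follows the idea of Rubinstein's electronic mail game [11].

We combine the audit with three known theorems: Berger's theorem on tilings [12], the complex tilings of Durand, Levin and Shen [14], and the PCP characterization of NEXP [16]–[18]. The second strengthens earlier work of Hanf and Myers [13]. We also borrow Turakainen's embedding of integer matrices into stochastic matrices [15], and the fingerprinting of repeated transcripts due to Lipton [19] and Condon [20].

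Section II introduces the model. Section III proves the lower bounds. Section IV compares them with the DP based on common information. Section V works out a small example.

## II. THE NETWORK AND ITS SEPARATED STRATEGIES

### A. Notation

We write $x_{s,t}=(x_s,\dots,x_t)$, omitting indices below $1$, and $u^{(2)}=(u^1,u^2)$. The agent other than $k$ is $-k$. The set of probability distributions on a finite set $\mathbb H$ is $\mathcal M(\mathbb H)$. The Kolmogorov complexity of a finite object is the length of the shortest program that prints it, on a fixed universal machine.

### B. The Model

A *finite network* has finite state, observation and action spaces $\mathbb X,\mathbb Y^k,\mathbb U^k$, for $k=1,2$. Its data are an initial distribution, a transition kernel $S(x'|x,u^{(2)})$, observation kernels $Q^k(y^k|x)$, and a stage cost $\ell(x,u^{(2)})\ge0$. All data are rational and time-invariant. This is a special case of the model of [4].

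Agent $k$ applies $U^k_t=\gamma^k_t(I^k_t)$, where $I^k_t=(\Delta_t,\Lambda^k_t)$ and
$$
\Delta_t=\big(Y^{(2)}_{1,t-T},U^{(2)}_{1,t-T}\big),\qquad
\Lambda^k_t=\big(Y^k_{t-T+1,t},U^k_{t-T+1,t-1}\big).
$$
As in [4], strategies are deterministic. The payoff of a profile $\gamma=(\gamma^1,\gamma^2)$ over the horizon $n\le\infty$ is
$$
J_n(\gamma)=\mathbb E^\gamma\sum_{t=1}^n\ell(X_t,U_t^{(2)}).
$$
We use $n=\infty$ only for networks with bounded total cost.

**Definition II.1 (Equilibrium).** Let
$$
\operatorname{gap}_n(\gamma)=\max_{k}\Big\{J_n(\gamma)-\inf_{\tilde\gamma^k}J_n(\tilde\gamma^k,\gamma^{-k})\Big\},
$$
where the infimum is over all strategies of agent $k$. The profile is an *$\varepsilon$-equilibrium* if $\operatorname{gap}_n(\gamma)\le\varepsilon$. It is an *equilibrium* if the gap is zero, which is the notion of [4, Definition II.2]. It is *team optimal* if it minimizes $J_n$.

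The private and common posteriors are
$$
\Xi^k_t=\mathbb P^\gamma\big\{(X_t,\Lambda^{-k}_t)\in\cdot\,\big|\,I^k_t\big\},\qquad
\Theta_t=\mathbb P^\gamma\{X_{t-T}\in\cdot\,|\,\Delta_t\},
$$
with $\Theta_t$ void for $t\le T$.

**Definition II.2 (Classes of Separated Strategies).** Fix an integer $L\ge1$. A profile belongs to one of the classes below if there are maps $g^k_t$ such that $U^k_t=g^k_t(G^k_t)$ holds $\mathbb P^\gamma$-almost surely, for all $k$ and all $t$ in the horizon. We call $g=(g^k_t)$ a *law* of $\gamma$.

| Class | Statistic $G^k_t$ |
|---|---|
| $\mathcal U^{W}$ (Witsenhausen) | $(\Theta_t,\Lambda^k_t)$ |
| $\mathcal U^{sep}$ (separated, as in [4]) | $(\Xi^k_t,\Theta_t,\Lambda^k_t)$ |
| $\mathcal U^{ext}$ (extended) | $\big(\Xi^k_t,\Theta_t,\Lambda^k_t,Y^{(2)}_{t-T-L+1,t-T},U^{(2)}_{t-T-L+1,t-T}\big)$ |

Thus $\mathcal U^W\subseteq\mathcal U^{sep}\subseteq\mathcal U^{ext}$. Behavior on null events is unrestricted, so the lower bounds do not depend on a convention for posteriors there.

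Values of $G^k_t$ that have positive probability are finite lists of symbols and rationals. We denote by $\mathsf K_n(g)$ the length of the shortest program that computes $g^k_t$ on all such values, for both $k$ and all $t\le n$.

## III. LOWER BOUNDS FOR SEPARATED STRATEGIES

Throughout this section, $T\ge2$ and $L\ge1$ are fixed, and
$$
d=T+L,\qquad \kappa=\frac{8^{-(d+1)}}{d+1}.
$$

### A. Labelling Problems and the Audited Network

We begin with a problem that has a single controller.

**Definition III.1 (Labelling Problem).** A *labelling problem* $\mathcal P$ is a finite controlled Markov chain $(V_t,H_t)$ with rational, time-invariant data and actions $A_t\in\mathbb A$. The component $V_t$ is observed and $H_t$ is hidden. Some values of $V_t$ are *terminal*: a symbol $\mathsf{fail}$, and the elements of a set $\mathbb C$ of *labels*. The chain stops at the first time $\tau$ at which $V_t$ is terminal.

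A *policy* $\alpha$ chooses $A_t=\alpha_t(V_{1,t})$. Let $\rho_t$ be the conditional distribution of $H_t$ given $(V_{1,t},A_{1,t-1})$. A policy is *Markov* if $A_t$ is a function of $(t,V_t,\rho_t)$. A *labelling* is a sequence of maps $f_t:\mathcal M(\mathbb H)\to\mathbb C$. Define
$$
\begin{aligned}
\operatorname{fail}_n(\alpha)&=\mathbb P^\alpha\{\tau\le n,\ V_\tau=\mathsf{fail}\},\\
\operatorname{err}_n(\alpha,f)&=\mathbb P^\alpha\{\tau\le n,\ V_\tau\ne f_\tau(\rho_\tau)\}.
\end{aligned}
$$
Both events require $\tau<\infty$, and the second contains the first.

We call $\mathcal P$ *repairable* if, for every $\alpha$ and $n\le\infty$, there is a policy $\alpha'$ such that

- $\operatorname{fail}_n(\alpha')=0$, and
- $\alpha'$ departs from $\alpha$ at some time $t<\min(\tau,n)$ with probability at most $2\operatorname{fail}_n(\alpha)$.

The next network runs $\mathcal P$ and then asks the agents to repeat the label.

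**Definition III.2 (Audited Network).** The network $\mathcal N(\mathcal P)$ has action spaces $\mathbb U^1=\mathbb U^2=\mathbb A\cup\mathbb C\cup\{*\}$. The action $*$ is called *silence*. Costs not specified below are zero.

*(a) Main phase.* For $t\le\tau$, the state is $(V_t,H_t)$ and both agents observe $V_t$. For $t<\tau$, agent 1 controls $\mathcal P$, and an action outside $\mathbb A$ is read as a fixed element of $\mathbb A$. All other actions in this phase are ignored. If $V_\tau=\mathsf{fail}$, cost $1$ is charged at time $\tau$ and there is no audit.

*(b) Calls.* If $V_\tau=c\in\mathbb C$, an unobserved index $E$ is drawn uniformly from $\{0,\dots,d\}$, independently of the past. The audit has steps $s=1,\dots,\min(E+1,d)$, and step $s$ takes place at time $\tau+s$.

There are $d+1$ possible *calls*. Call $j\in\{1,\dots,d+1\}$ is made if and only if $E\in\{j-1,j\}$. It is made at step $\min(j,d)$ to agent $k(j)$, where $k(j)=1$ for odd $j$ and $k(j)=2$ for even $j$.

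At step $s$, an agent observes $(s,j)$ if it receives call $j$, and $(s,0)$ otherwise. The action of a called agent is its *answer*. By convention, the answer to call $0$ is $c$.

*(c) Audit state.* The state at step $s$ is $(s,E,H_\tau,M)$. Here $M$ is the answer to call $E$ if $s=E+1$, and $M=*$ otherwise.

*(d) Audit cost.* The cost at step $s$ is
$$
\begin{cases}
8^{-s}\,\mathbf 1\{U^{k(s)}\ne M\}, & E=s-1,\\
8^{-s}\big(\mathbf 1\{U^1\ne *\}+\mathbf 1\{U^2\ne *\}\big), & E=d,\ s<d,\\
8^{-(d+1)}\,\mathbf 1\{U^1\ne U^2\}, & E=d,\ s=d.
\end{cases}
$$

*(e) End.* After the audit or a failure, the state becomes $(\mathsf{end},H_\tau)$. This state is absorbing and is observed by both agents.

This is a finite network, constructible from $\mathcal P$ in polynomial time. Its total cost lies in $[0,1]$ along every trajectory. Revealing $H_\tau$ at the end plays no role in the proofs; it only makes $\rho_\tau$ the distribution of a future observation.

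Fix a profile $\gamma$ and a horizon $n$. By induction, both actions at any time $t\le\tau$ are functions of $V_{1,t}$. In particular, agent 1 implements a policy $\alpha^\gamma$ of $\mathcal P$.

An *exit record* is a value $\omega$ of $V_{1,\tau}$ that has positive probability, has $\tau\le n$, and ends with a label. Given $\omega$ and $E$, all observations and actions in the audit are determined.

**Lemma III.3 (Payoff of the Audited Network).** For each exit record $\omega$, the answer $a_j$ to call $j$ is the same for all values of $E$ under which that call is made. Let $u^k_j$ be the action of agent $k$ at step $j<d$ when $E=d$. Then
$$
J_n(\gamma)=\operatorname{fail}_n(\alpha^\gamma)+\sum_\omega\mathbb P^\gamma(\omega)D(\omega),\tag{III.1}
$$
where
$$
(d+1)D(\omega)=\sum_{j=1}^{d+1}8^{-j}\mathbf 1\{a_j\ne a_{j-1}\}
+\sum_{j=1}^{d-1}\sum_{k=1}^2 8^{-j}\mathbf 1\{u^k_j\ne *\}.\tag{III.2}
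$$
Terms with $\tau+\min(j,d)>n$ are omitted. Moreover, $D(\omega)\le1/4$.

*Proof.* Call $d+1$ is made only when $E=d$. For $1\le j\le d$, compare $E=j-1$ with $E=j$.

In both cases no call is made through step $j-2$, so all data agree through that step. If $j\ge2$, agent $k(j)$ is not called at step $j-1$ in either case. It therefore has the same information at that step and takes the same action. At step $j$ it observes $(j,j)$ in both cases, and its shared data stop at time $\tau+j-T\le\tau+j-2$. Hence its information, and so its answer, is the same.

Averaging the costs over $E$ gives (III.2), and (III.1) follows. Finally,
$$
D(\omega)\le\frac{3}{d+1}\sum_{j\ge1}8^{-j}\le\frac14 .\qquad\blacksquare
$$

### B. Equilibria and Separated Strategies of the Audited Network

We first show that the audited network has no suboptimal equilibria.

**Theorem III.4 (PbP Optimality Implies Team Optimality).** Let $\mathcal P$ be repairable and let $n\le\infty$. The optimal payoff of $\mathcal N(\mathcal P)$ is $0$, and every profile satisfies
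$$
\operatorname{gap}_n(\gamma)\le J_n(\gamma)\le14\operatorname{gap}_n(\gamma).\tag{III.3}
$$

*Proof.* The payoff is zero if agent 1 uses a policy that does not fail, both agents answer every call with $V_\tau$, and all other actions are silent. The first inequality holds because costs are nonnegative. For the second, we bound the two terms of (III.1).

*Step 1: the audit.* Call each indicator in (III.2) a *test*, and call its index $j$ its *rank*. The test $\mathbf 1\{a_j\ne a_{j-1}\}$ is owned by agent $k(j)$, and the test $\mathbf 1\{u^k_j\ne*\}$ is owned by agent $k$. There are at most three tests of each rank. So the tests of rank greater than $j$ have total weight at most $\frac37 8^{-j}$.

For each $\omega$ with $D(\omega)>0$, select a violated test of least rank $j$. Then
$$
(d+1)D(\omega)\le\tfrac{24}{7}\,8^{-j}.
$$
Let its owner correct the action at the one information set concerned, replacing $a_j$ by $a_{j-1}$, or $u^k_j$ by $*$.

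Every other action appearing in a test of rank at most $j$ is taken either at an earlier step, or at the same step and a different information set. These actions do not change. Thus the selected test is now passed, and all other tests of rank at most $j$ are unaffected. Whatever happens at higher ranks, $(d+1)D(\omega)$ falls by at least $\frac47 8^{-j}$. Hence $D(\omega)$ falls by at least $D(\omega)/6$.

Different exit records lead to disjoint information sets in the audit. Each agent can therefore make all the corrections it owns in one deviation. Adding the gains of the two agents gives
$$
\sum_\omega\mathbb P^\gamma(\omega)D(\omega)\le12\operatorname{gap}_n(\gamma).
$$

*Step 2: the main phase.* Put $\phi=\operatorname{fail}_n(\alpha^\gamma)$, and let $\alpha'$ be a repair of $\alpha^\gamma$. Let agent 1 use $\alpha'$ from its first departure from $\alpha^\gamma$ until the chain stops, and use $\gamma^1$ at all other times.

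The failure probability becomes zero. Exit records without a departure keep their probability and their audit cost. The other exit records have total probability at most $2\phi$, and each has $D\le1/4$. So the payoff falls by at least $\phi-\phi/2$, which gives $\phi\le2\operatorname{gap}_n(\gamma)$.

Adding the two bounds proves (III.3). $\blacksquare$

The next theorem relates separated strategies to labellings.

**Theorem III.5 (Separated Strategies and Labellings).** The following hold for $\mathcal N(\mathcal P)$.

(1) Suppose $\alpha$ is Markov and $\operatorname{err}_\infty(\alpha,f)=0$. Then some $\gamma\in\mathcal U^W$ has $J_\infty(\gamma)=0$.

(2) There is an explicit map $\Phi$ from $\mathcal M(\mathbb H)$ to values of the extended statistic, independent of the profile and computable in polynomial time on rational arguments, with the following property. Let $d<n<\infty$, and let $\gamma\in\mathcal U^{ext}$ have law $g$. Define
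$$
f_t(\rho)=g^{k(d+1)}_{t+d}\big(\Phi(\rho)\big),\qquad t\le n-d,\tag{III.4}
$$
replacing any value outside $\mathbb C$ by a fixed label. Then
$$
J_n(\gamma)\ge\kappa\,\operatorname{err}_{n-d}(\alpha^\gamma,f).\tag{III.5}
$$

*Proof.* (1) Let agent 1 follow $\alpha$, let every call be answered by $f_\tau(\rho_\tau)$, and let all other actions be silent. Almost surely there is no failure and every answer equals $V_\tau$. So the payoff is zero.

It remains to compute these actions from $(t,\Theta_t,\Lambda^k_t)$. The current observation shows the phase, and during the audit it gives $\tau=t-s$. Before the end state there are three cases.

- If $t\le T$, then $\Lambda^k_t$ contains all of the agent's observations.
- If $1\le t-T\le\tau$, then $\Theta_t$ gives $(V_{t-T},\rho_{t-T})$, and $\Lambda^k_t$ contains the later values of $V$. Since $\alpha$ is Markov, either agent can recompute actions and posteriors successively up to time $\min(t,\tau)$.
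- If $t-T>\tau$, the $H$-marginal of $\Theta_t$ is $\rho_\tau$. Indeed, the audit data are functions of $(\omega,E)$, and $E$ is independent of $(\omega,H_\tau)$.

(2) Let $\omega$ be an exit record with $\tau\le n-d$ and $D(\omega)=0$. By (III.2), $a_{d+1}=a_0=V_\tau$, and $u^k_j=*$ for all $k$ and $j<d$.

Consider the event $\{\omega,\ E=d\}$, which has positive probability. We compute the extended statistic of agent $k(d+1)$ on this event at time $t=\tau+d$. Note that time $t-T$ is step $L$ of the audit.

- The last $L$ shared stages are steps $1,\dots,L$. They consist of observations $(s,0)$ and silent actions.
- The private components of both agents cover steps $L+1,\dots,d$. They consist of observations $(s,0)$, silent actions, and the final observation $(d,d)$ or $(d,d+1)$. They do not depend on $\omega$.
- The shared data reveal exactly $\omega$ and the event $\{E\ge L+1\}$. Thus $\Theta_t$ is the distribution of $(L,E',H,*)$, where $E'$ is uniform on $\{L+1,\dots,d\}$ and $H\sim\rho_\tau$ is independent of $E'$.
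- Call $d+1$ reveals that $E=d$. Thus $\Xi^{k(d+1)}_t$ is the distribution of $(d,d,H,*)$ with $H\sim\rho_\tau$, paired with the fixed private component of the other agent.

The statistic therefore depends on $\omega$ only through $\rho_\tau$, and the list above defines $\Phi(\rho_\tau)$. It follows that
$$
V_\tau=a_{d+1}=f_\tau(\rho_\tau).
$$
Consequently, an exit record with $\tau\le n-d$ and $V_\tau\ne f_\tau(\rho_\tau)$ has $D(\omega)>0$. By (III.2), it has $D(\omega)\ge\kappa$. A failure costs $1\ge\kappa$. Now (III.1) gives (III.5). $\blacksquare$

### C. Description Length and Undecidability

A *tile system* is a finite set $\mathbb W$ with two relations $R_1,R_2\subseteq\mathbb W^2$. A *tiling* of $B\subseteq\mathbb Z^2$ is a map $F:B\to\mathbb W$ such that
$$
\big(F(p),F(p+(1,0))\big)\in R_1,\qquad \big(F(p),F(p+(0,1))\big)\in R_2
$$
whenever the points involved lie in $B$. Sets of Wang tiles are a special case. We use two published results.

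**Fact 1** (Berger [12]). From a Turing machine one can compute a tile system that tiles $\mathbb Z^2$ if and only if the machine does not halt on the empty input.

**Fact 2** (Durand, Levin and Shen [14, Theorem 1]). Every tile system that tiles $\mathbb Z^2$ has a tiling in which all $N\times N$ squares have Kolmogorov complexity $O(N)$. There is a tile system that tiles $\mathbb Z^2$ and for which, in every tiling of $\mathbb Z^2$, all $N\times N$ squares have complexity at least $N-O(1)$.

A nonempty tile system is *pruned* if every tile has an $R_1$-successor and an $R_2$-successor. Repeatedly deleting tiles that lack a successor does not change the tilings of $\mathbb Z^2$.

**Definition III.6 (Tiling Problems).** Let $\mathbb W$ be pruned, and put $\mathbb A=\mathbb C=\mathbb W$. Each *instruction* $\sigma$ has an affine map $\varphi_\sigma$ of $\mathbb Z^2$ and a relation $R_\sigma$:

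| $\sigma$ | $\varphi_\sigma(p)$ | $R_\sigma$ |
|---|---|---|
| $0$ | $p$ | equality |
| $1$ | $p+(1,0)$ | $R_1$ |
| $2$ | $p+(0,1)$ | $R_2$ |
| $v\in\{-1,0,1\}^2$ | $2p+v$ | $\mathbb W^2$ |

The nonterminal values of $V_t$ are $\mathsf{start}$ and the pairs $(c,\sigma)$. Initially $V_1=\mathsf{start}$ and $p_1=(0,0)$. The position $p_t$ is only bookkeeping and is not part of the state.

Every action is *legal* at $\mathsf{start}$. At $V_t=(c,\sigma)$, the action $A_t$ is legal if $(c,A_t)\in R_\sigma$. An illegal action gives $V_{t+1}=\mathsf{fail}$. After a legal action, a fair coin chooses between two moves:

- stop with the label $V_{t+1}=A_t$;
- draw an instruction $\sigma'$, and set $V_{t+1}=(A_t,\sigma')$ and $p_{t+1}=\varphi_{\sigma'}(p_t)$.

The hidden state is unchanged when the chain stops or fails. We use two versions.

*(a) The counting problem.* The hidden state is a constant $H$, uniform on $\{1,2\}$. Only instructions $1$ and $2$ are used. Given $H$, they are drawn independently, and each equals $H$ with probability $2/3$.

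*(b) The doubling problem.* All twelve instructions are used, drawn uniformly and independently of the past. Write $\hat p=(1,p^1,p^2)$, with coordinates indexed by $0,1,2$. Let $\Gamma^\sigma$ be the matrix with $\widehat{\varphi_\sigma(p)}=\Gamma^\sigma\hat p$. Its entries have absolute value at most $2$.

The hidden state $(i,\eta)$ lies in $\{0,1,2\}\times\{\pm1\}$. When instruction $\sigma$ is drawn, it moves according to
$$
P_\sigma(j,\eta'\,|\,i,\eta)=\tfrac16\big(1+\tfrac13\eta\eta'\,\Gamma^\sigma_{ji}\big).
$$
Its initial distribution is $\beta_1((0,0))$, where
$$
\beta_t(p)(i,\eta)=\tfrac16\big(1+9^{-t}\eta\,\hat p_i\big).\tag{III.6}
$$

Let $B_t$ be the set of positions that can occur at time $t$. By induction,
$$
B_t=\begin{cases}\{p:\ p^1,p^2\ge0,\ p^1+p^2=t-1\} &\text{(counting)},\\ \{p:\ \|p\|_\infty<2^{t-1}\}&\text{(doubling)}.\end{cases}
$$

**Lemma III.7 (Labellings and Tilings).** Both problems are repairable, and the following hold.

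(1) For $t<\tau$ we have $\rho_t=\beta_t(p_t)$, where $\beta_t$ is an explicit injective map on $B_t$. If the chain stops at time $t+1$, then $\rho_{t+1}=\beta_t(p_t)$.

(2) Every tiling of $\mathbb Z^2$ gives a Markov policy and a labelling with $\operatorname{err}_\infty=0$.

(3) Suppose $\operatorname{err}_{m+1}(\alpha,f)=0$, and put $F_t(p)=f_{t+1}(\beta_t(p))$. Then, for every instruction $\sigma$ in use,
$$
\big(F_t(p),F_{t+1}(\varphi_\sigma(p))\big)\in R_\sigma,\qquad 1\le t<m,\quad p\in B_t.\tag{III.7}
$$

*Proof.* A legal action always exists, since $\mathbb W$ is pruned. To repair a policy, replace each illegal action by a legal one. The probability of a departure before time $\min(\tau,n)$ equals $\operatorname{fail}_n(\alpha)$.

(1) Legality and the stopping coin carry no information about the hidden state. In the counting problem, Bayes' rule gives the odds
$$
\rho_t(1)/\rho_t(2)=2^{p^1_t-p^2_t}.
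$$
This defines $\beta_t$, which is injective on $B_t$.

In the doubling problem the instructions are drawn independently of the hidden state, so the posterior is updated by applying $P_\sigma$. For any vector $y$,
$$
\sum_{i,\eta}\tfrac16(1+\eta y_i)\,P_\sigma(j,\eta'|i,\eta)=\tfrac16\big(1+\tfrac19\eta'(\Gamma^\sigma y)_j\big).
$$
Induction gives (III.6), which is injective in $p$.

(2) Given a tiling $F$, take $A_t=F(p_t)$ and $f_{t+1}(\beta_t(p))=F(p)$. By (1), the policy is Markov and the labelling is well defined. All actions are legal, and the final label agrees with $f$.

(3) No illegal action occurs through time $m$. So for $t\le m$, every sequence of $t-1$ instructions has positive probability. After such a sequence, the chain stops with label $A_t$ with probability $1/2$. Zero error forces $A_t=F_t(p_t)$. Legality of $A_{t+1}$ is then (III.7). $\blacksquare$

**Theorem III.8 (Exponential Description Length of Separated Laws).** For every $T\ge2$ and $L\ge1$, there is a finite two-agent network, with total cost in $[0,1]$, that has the following properties.

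(1) One pair of time-invariant finite automata is team optimal at every horizon $n\le\infty$. Every equilibrium is team optimal.

(2) One profile in $\mathcal U^W$ is team optimal at every horizon $n\le\infty$, and has a law with $\mathsf K_n(g)=O(2^n)$.

(3) Let $\gamma\in\mathcal U^{ext}$ be an equilibrium over the infinite horizon. Equivalently, let all its finite truncations be equilibria. Then every law $g$ of $\gamma$ satisfies
$$
\mathsf K_n(g)\ge2^{\,n-T-L-1}-O(\log n).\tag{III.8}
$$
In particular, $g$ is not computable.

*Proof.* Prune the tile system given by the second part of Fact 2. Let $\mathcal P$ be its doubling problem, and take the network $\mathcal N(\mathcal P)$.

(1) Agent 1 plays the first legal tile, which depends only on its current observation. Each agent stores the final label, answers with it when called, and is otherwise silent. This needs $|\mathbb W|$ memory states and has payoff zero. The second claim follows from Theorem III.4.

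(2) Take a tiling $F$ whose $N\times N$ squares have complexity $O(N)$. Apply Lemma III.7(2) and Theorem III.5(1). The first $n$ stages of the resulting law are computed by a fixed program from the restriction of $F$ to $B_n$, which is a square of side $2^n-1$.

(3) By Theorem III.4, each form of the hypothesis is equivalent to $J_\infty(\gamma)=0$. Define $f$ by (III.4) for all $t$. By (III.5), $\operatorname{err}_m(\alpha^\gamma,f)=0$ for every $m$. Hence (III.7) holds for every $t$.

Instruction $0$ shows that $F_{t+1}$ extends $F_t$. The sets $B_t$ increase to $\mathbb Z^2$, so the maps $F_t$ have a common extension $F$. Instructions $1$ and $2$ show that $F$ is a tiling of $\mathbb Z^2$.

Let $t=n-d-1\ge1$. For every $p\in B_t$,
$$
F(p)=g_n^{k(d+1)}\big(\Phi(\beta_t(p))\big).
$$
The argument on the right occurs with positive probability: it occurs when $p_t=p$, the chain stops at time $t+1$, and $E=d$.

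So a program for the first $n$ stages of $g$, together with the number $n$, prints $F$ on a square of side $2^t-1$. Fact 2 gives
$$
2^t-O(1)\le\mathsf K_n(g)+O(\log n),
$$
which is (III.8). A computable law would have bounded $\mathsf K_n(g)$. $\blacksquare$

For undecidability, the simpler counting problem is enough. Its filter is that of a binary hypothesis test.

**Theorem III.9 (Undecidability of Separation).** Fix $T\ge2$, $L\ge1$, and any one of the classes $\mathcal U^W,\mathcal U^{sep},\mathcal U^{ext}$. The set of finite two-agent networks for which this class contains an equilibrium at every finite horizon is $\Pi^0_1$-complete. The same holds with "team optimal profile" in place of "equilibrium".

*Proof.* For a given horizon, either property can be decided by enumerating the finitely many profiles. So both sets are in $\Pi^0_1$.

For hardness, take the tile system of Fact 1 and prune it. If nothing remains, replace it by $\mathbb W=\mathbb Z/3\mathbb Z$ with $R_1=\{(c,c+1)\}$ and $R_2=\{(c,-c)\}$. This system is pruned, and it tiles no $2\times2$ square because $-(c+1)\ne-c+1$. Let $\mathcal P$ be the counting problem, and consider $\mathcal N(\mathcal P)$.

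Suppose the system tiles $\mathbb Z^2$. Lemma III.7(2) and Theorem III.5(1) give a profile in $\mathcal U^W$ with payoff zero at every horizon.

Suppose it does not. By compactness, some $N\times N$ square cannot be tiled. If $\operatorname{err}_{2N}(\alpha,f)$ were zero, (III.7) would give a tiling of
$$
\{p:\ p^1,p^2\ge0,\ p^1+p^2\le2N-2\},
$$
which contains such a square. Thus $\operatorname{err}_{2N}(\alpha,f)>0$ for all $\alpha$ and $f$.

By (III.5), every $\gamma\in\mathcal U^{ext}$ has $J_n(\gamma)>0$ for all $n\ge2N+d$. By Theorem III.4, it is neither team optimal nor an equilibrium. $\blacksquare$

It follows that the networks for which separation always holds cannot be recursively enumerated. Also, when separation fails, the first horizon at which it fails has no computable bound in terms of the size of the network.

### D. A Given Horizon and Approximate Equilibria

We use the following form of the PCP theorem.

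**Fact 3** ([16], [17]; see [18, Chapter 11]). Every language $\mathcal L$ in NEXP has a polynomial-time verifier with the following properties. On input $\mathsf x$ it draws a polynomially long random string $r$. It computes a constant number $q$ of addresses $z_1,\dots,z_q\in\{0,1\}^\mu$, with $\mu$ polynomial in $|\mathsf x|$. It then reads a proof $\chi:\{0,1\}^\mu\to\{0,1\}$ at these addresses, and accepts or rejects.

- If $\mathsf x\in\mathcal L$, some proof is accepted with probability $1$.
- If $\mathsf x\notin\mathcal L$, every proof is rejected with probability at least $1/2$.

Fix an NEXP-complete $\mathcal L$ and such a verifier. Append a query that repeats the first one, and let the verifier accept whenever the two answers to it differ. This changes no acceptance probability of a proof. We may therefore assume that $q\ge2$ and that the answers $(0,\dots,0,1)$ are accepted for every $r$.

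For $z\in\{0,1\}^\mu$, let $\rho^z$ be the uniform distribution on the pairs $(j,z(j))$, $1\le j\le\mu$. It determines $z$.

**Lemma III.10 (Labellings and Proofs).** From $\mathsf x$ one can construct, in polynomial time, a repairable labelling problem with $\mathbb A=\mathbb C=\{0,1\}$ that always stops at a fixed, polynomially bounded time $m$. It has the following properties.

(1) A policy that never fails is computable in polynomial time.

(2) If $\mathsf x\in\mathcal L$, some Markov policy and some labelling have error zero.

(3) For all $\alpha$ and $f$, the proof $\chi_f(z)=f_m(\rho^z)$ satisfies
$$
\operatorname{err}_m(\alpha,f)\ge\tfrac1q\,\mathbb P_r\{\chi_f\text{ is rejected}\}.
$$

*Proof.* See the Appendix. $\blacksquare$

**Theorem III.11 (NEXP-Completeness with a Constant Gap).** Fix $T\ge2$ and $L\ge1$. The input is a finite two-agent network, given by its tables, and a horizon $n$ in unary.

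(1) For each of the three classes, deciding whether it contains an equilibrium is NEXP-complete. So is deciding whether it contains a team optimal profile.

(2) There is $\varepsilon_0>0$, depending only on $T$ and $L$, for which it is NEXP-hard to distinguish the following two cases:

- (a) $\mathcal U^W$ contains a profile with payoff zero;
- (b) every $\gamma\in\mathcal U^{ext}$ has $J_n(\gamma)\ge\operatorname{gap}_n(\gamma)>\varepsilon_0$.

Hardness holds for networks with three actions per agent and total cost in $[0,1]$, in which an unrestricted profile with payoff zero is computable in polynomial time.

(3) Suppose that every instance in case (a) has an $\varepsilon_0$-equilibrium in $\mathcal U^{ext}$ whose law is computed by a Boolean circuit of size polynomial in the input. Then $\mathrm{NEXP}=\mathrm{PSPACE}$.

*Proof.* We begin with (2). Take $\mathcal P$ from Lemma III.10, the network $\mathcal N(\mathcal P)$, the horizon $n=m+d$, and
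$$
\varepsilon_0=\frac{\kappa}{30q}.
$$
Lemma III.10(1), combined with repeating the label in the audit, gives the polynomial-time profile with payoff zero.

If $\mathsf x\in\mathcal L$, Theorem III.5(1) gives case (a). For any $\gamma\in\mathcal U^{ext}$, with $f$ as in (III.4), we obtain from (III.3), (III.5) and Lemma III.10(3) that
$$
\operatorname{gap}_n(\gamma)\ge\frac{\kappa}{14q}\,\mathbb P_r\{\chi_f\text{ is rejected}\}.\tag{III.9}
$$
If $\mathsf x\notin\mathcal L$, the right side is at least $\kappa/(28q)>\varepsilon_0$. This is case (b).

(1) Hardness follows from (2). For membership, guess the full tables of $\gamma$, which have exponential size. The probabilities of all trajectories, and hence all posteriors, can be computed exactly in exponential time.

Check that any two information sets of the same agent and time, having positive probability and the same statistic, receive the same action. Each agent has perfect recall, so its best-response payoff is found by backward induction over its exponentially many information sets. This decides whether $\gamma$ is an equilibrium. For team optimality, compare $J_n(\gamma)$ with the optimum, which is computable in exponential time by Lemma IV.1(1) below.

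(3) Let $\mathsf x\in\mathcal L$, and take the assumed circuit as the law $g$. By (III.4), $\chi_f$ has a circuit of polynomial size. By (III.9), it is rejected with probability at most $14/30<1/2$. For $\mathsf x\notin\mathcal L$, no proof has this property.

A polynomial-space machine can try all circuits of that size and count the strings $r$ on which each is rejected. Hence $\mathcal L\in\mathrm{PSPACE}$. $\blacksquare$

## IV. COMPARISON WITH THE DP BASED ON COMMON INFORMATION

Let $\Pi_t$ be the conditional distribution of $(X_t,\Lambda^{(2)}_t)$ given $\Delta_t$. In the present time indexing, [3] proves that some team optimal profile has the form $U^k_t=g^k_t(\Pi_t,\Lambda^k_t)$. It also proves that the optimal payoff is given by a DP with state $\Pi_t$, in which each stage minimizes over pairs $\psi=(\psi^1,\psi^2)$ of maps from private data to actions. We record two standard consequences.

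**Lemma IV.1 (Upper Bounds).** For finite two-agent networks and finite horizons, the following hold.

(1) For fixed $T$ and a horizon in unary, the team optimal payoff is computable in polynomial space.

(2) For $T=1$, the class $\mathcal U^{ext}$ always contains a team optimal profile.

*Proof.* (1) In terms of unnormalized distributions $\nu$, the DP reads
$$
v_t(\nu)=\min_\psi\Big\{\sum_{x,\lambda}\nu(x,\lambda)\,\ell\big(x,\psi^1(\lambda^1),\psi^2(\lambda^2)\big)+\sum_{o}v_{t+1}(\nu_{\psi,o})\Big\},\qquad v_{n+1}=0.
$$
Here $o$ is the newly shared stage, and $\nu_{\psi,o}$ is the unnormalized update.

For fixed $T$, the private data take polynomially many values. Hence $\psi$, $o$, $\nu$ and all partial sums have descriptions of polynomial length. A depth-first evaluation stores one of each at each of the $n$ levels.

(2) For $T=1$ we have $\Lambda^k_t=Y^k_t$. So $\Pi_t$ is a function of $(\Theta_t,U^{(2)}_{t-1})$, which is part of the extended statistic. $\blacksquare$

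Thus, unless $\mathrm{PSPACE}=\mathrm{NEXP}$, testing the existence hypothesis of [4, Theorem III.20] is strictly harder than computing the team optimum. Part (2), which is the positive result of [2], shows that the lower bounds start exactly at $T=2$.

Our results do not affect the semi-separated DP equations of [4], since those retain all of $\Delta_t$.

## V. EXAMPLE

Take $T=2$ and $L=1$, so that $d=3$, and take $n=4$. Let $\mathcal P$ have a single hidden state and stop at time $1$ with a fair bit $c$ as its label. The audit is as follows.

| $E$ | Called at $t=2$ | Called at $t=3$ | Called at $t=4$ | Cost |
|---|---|---|---|---|
| $0$ | agent 1 | (ended) | (ended) | $8^{-1}$ if the answer is not $c$ |
| $1$ | agent 1 | agent 2 | (ended) | $8^{-2}$ if the answers differ |
| $2$ | nobody | agent 2 | agent 1 | $8^{-3}$ if the answers differ |
| $3$ | nobody | nobody | both | $8^{-4}$ if the answers differ, plus the charges for breaking silence |

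By Theorem III.4, in every equilibrium all calls are answered with $c$. The table below shows where a separated strategy can find $c$.

| Call | Source of $c$ |
|---|---|
| Agent 1 at $t=2$ | $\Lambda^1_2$, which contains the first observation |
| Agent 2 at $t=3$ | $\Theta_3$, which is the distribution of $X_1$ |
| Agent 1 at $t=4$ | $\Xi^1_4$, which gives probability $1/2$ to $E=2$, where the state holds agent 2's answer |
| Agent 2 at $t=4$ | none |

At the last call, agent 2 knows that $E=3$. Its statistic is then the same for both values of $c$, although the answer it must match is not.

Every labelling has error $1/2$, so (III.5) gives $J_4\ge8^{-5}$ on $\mathcal U^{ext}$. This bound is attained in $\mathcal U^{sep}$ by answering the first three calls with $c$, answering the last with $0$, and otherwise staying silent. The unrestricted optimum is $0$.

This network therefore has no separated equilibrium. In particular, the compression property stated in [4, Remark III.12] needs an additional hypothesis.

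## VI. CONCLUSION

For two agents, deterministic strategies and any fixed delay $T\ge2$, no decidable condition characterizes the finite networks that have separated equilibria at all horizons. At a single horizon the question is NEXP-complete. Even when separation holds, it can turn a problem solved by a finite automaton into one whose exact infinite-horizon solutions are all uncomputable, with exponential description length. Adding the private posterior, or a fixed window of shared data, removes none of these obstacles.

The constructions use kernels with zero entries, and the constant $\varepsilon_0$ decreases exponentially with $T+L$. We make no claim for strictly positive kernels or for randomized strategies.

## VII. APPENDIX

### A. Proof of Lemma III.10

*Transcripts.* From $\mathsf x$, build a Boolean circuit of polynomial size and fan-in two. Its inputs are $r$ and answer bits $b_1,\dots,b_q$. It computes the addresses $z_1(r),\dots,z_q(r)$ and the decision of the verifier.

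A *transcript* is a string $w\in\{0,1\}^N$ that assigns a value to every input and gate, with $r$ listed first. It is *valid* if every gate is computed correctly and the decision is to accept. Validity is a conjunction of $N'\le N+1$ constraints, each involving at most three positions. Each $r$ has a valid transcript, namely the one with answers $(0,\dots,0,1)$.

*The labelling problem.* Let $\mathbb F$ be a prime field with between $2N$ and $4N$ elements. Four independent, uniform, hidden variables are drawn at the start:

- a point $\zeta\in\mathbb F$;
- a query index $i^*\in\{1,\dots,q\}$;
- an address position $j^*\in\{1,\dots,\mu\}$;
- a position $j'$ of the string $r$.

The chain then reads strings $w^0,w^1,\dots,w^{N'}\in\{0,1\}^N$, one bit per step. The initial segment $r$ of $w^0$ consists of fair coin tosses, each displayed in the observed state when it is drawn. All other bits are the controller's actions. Apart from these tosses, the controller observes only a clock during this period.

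While reading, the chain keeps the following in its hidden state.

1. It records $r(j')$. From $w^0$, it also records the answer $b_{i^*}$ and bit $j^*$ of the $i^*$-th address.
2. It checks constraint $l$ on the string $w^l$, for $l=1,\dots,N'$.
3. It computes the fingerprint $\sum_{j=1}^N w^l(j)\zeta^{N-j}$ of each string by Horner's rule, and compares it with the fingerprint of $w^0$.

A violated constraint or an unequal fingerprint sets a hidden flag.

Put $m=N(N'+1)+2$. At time $m-1$, after all bits have been read, $i^*$ is displayed and the action is ignored. At time $m$, the observed state is $\mathsf{fail}$ if the flag is set, and the label $b_{i^*}$ otherwise. The hidden state $H_m$ consists only of $j^*$ and the recorded address bit.

The state holds a clock and a bounded number of field elements, indices and bits. So there are polynomially many states, and the tables can be written in polynomial time.

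*Failure and repair.* Under a policy $\alpha$, all the strings $w^l$ are functions of $r$. Call $r$ *honest* if they all equal one valid transcript. An honest $r$ never leads to failure.

A dishonest $r$ leads to failure with probability at least $1/2$. Indeed, if all the strings are equal, then some constraint is violated and failure is certain. Otherwise some $w^l$ differs from $w^0$, and their fingerprints agree at no more than $N-1$ points of $\mathbb F$.

To repair $\alpha$ for $n\ge m$, keep it on honest $r$. On dishonest $r$, send copies of the valid transcript with answers $(0,\dots,0,1)$. The new policy never fails, and it departs from $\alpha$ with probability at most
$$
\mathbb P\{r\text{ is dishonest}\}\le2\operatorname{fail}_n(\alpha).
$$
For $n<m$ no repair is needed. Hence the problem is repairable. Sending that transcript for every $r$ proves (1).

*The final posterior.* Given $r$, the flag depends only on $\zeta$, and the label depends only on $i^*$. So $j^*$ is still uniform given all observations. Therefore $\rho_m=\rho^z$, where $z$ is the $i^*$-th address written in $w^0$. For honest $r$, this address is $z_{i^*}(r)$.

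*Proof of (2).* Let $\chi$ be a proof that is always accepted. The controller sends copies of the valid transcript with $b_i=\chi(z_i(r))$, and we set $f_m(\rho^z)=\chi(z)$. The error is zero.

This policy is Markov. Once $r$ has been drawn, it can be read from the marginal of $\rho_t$ on $(j',r(j'))$, and the bit to be sent is a function of $r$ and $t$.

*Proof of (3).* Fix an $r$ on which $\chi_f$ is rejected. If $r$ is dishonest, the conditional probability of error is at least $1/2\ge1/q$.

If $r$ is honest, the answers $b_1,\dots,b_q$ are accepted, so $b_i\ne\chi_f(z_i(r))$ for some $i$. With probability $1/q$ we have $i^*=i$, and then $V_m\ne f_m(\rho_m)$.

Averaging over $r$ proves (3). $\blacksquare$
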